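\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[british]{babel}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}_K}
\newcommand{\R}{\bar{R}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\title{A short proof of the error bounds for Regress-Later Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a single short proof of the three error bounds of \citet{BP} for Regress-Later Monte Carlo: those for value iteration, for the policy it produces, and for performance iteration. We follow one quantity, the distance between the fitted function and the true value function. A bias--variance identity controls it from one time step to the next, and a deterministic comparison converts it into each of the three bounds. The resulting estimates are uniform in the initial state, have smaller constants, and do not involve the Gram matrix of the basis.
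\end{abstract}

\section{Introduction}

This paper simplifies the convergence analysis of the two Regress-Later schemes proposed by \citet{BP} for stochastic control in discrete time.

The state takes values in $\D\subseteq\mathbb{R}^d$ and evolves according to
\begin{equation}\label{eq:dynamics}
X_{n+1}=\varphi(n,X_n,\xi_n,u_n),\qquad n=0,\dots,N-1.
\end{equation}
Here $\varphi$ is Borel, the $\xi_n$ are independent and uniform on $[0,1]$, and $u_n=u_n(X_n)$ lies in a compact set $\D^U$. The aim is to maximise the expectation of the pathwise performance
\[
J_n=\sum_{s=n}^{N-1}f(s,X_s,u_s)+g(X_N).
\]
The value function solves the dynamic programming equation
\begin{equation}\label{eq:dp}
V_N=g,\qquad V_n(x)=\sup_{u\in\D^U}Q_nV_{n+1}(x,u),
\end{equation}
where $Q_nh(x,u)=f(n,x,u)+\E[h(X_{n+1})\mid X_n=x,\,u_n=u]$.

A Regress-Later scheme \citep{GY} replaces $V_{n+1}$ in \eqref{eq:dp} by a fitted linear combination $q_{n+1}$ of basis functions, for which the conditional expectation can be computed exactly. The data for the fit are either estimated values, following \citet{TVR}, or simulated performances, following \citet{LS}. \citet{BP} call these variants value iteration and performance iteration, and bound their errors for controlled processes in three theorems. Their proof uses six families of product $L^2$ spaces, two extensions of the projection operators and five lemmas, after which each theorem has its own decomposition of the error. We are not aware of a shorter proof in the literature.

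The closest analysis is that of \citet{BRS}, who use the same regression estimator for optimal stopping, where the dynamics are uncontrolled. They too follow the regression errors, and their Lemma~4.3 bounds the loss of a stopping rule by a sum of such errors. For controlled dynamics, \citet{MS}, \citet{HPBL} and \citet{BS} study other algorithms by empirical process methods, and measure the approximation error differently. None of these results contains the three theorems in question.

Our contribution is to obtain all three from one inequality, \eqref{eq:key} below. Two observations make this possible. First, the schemes differ only in the conditional mean of the regression data, and one orthogonal decomposition compares the fit directly with $V_n$ whatever that mean may be. Simulated trajectories therefore need no spaces or projections of their own. Second, the passage from fitted functions to values and policies is deterministic and can be made in the supremum norm. In that norm the losses of a policy simply add up, so the policy of value iteration needs no further argument.

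The individual tools are classical. Lemma~\ref{l:regression} is a form of the usual risk bound for orthogonal series estimators; compare \citet[Theorem~4.1]{BRS} for the case $v=w$. Lemma~\ref{l:control} combines the comparison of greedy controls of \citet{SY} with a summation of one-step losses as in \citet{KL}. That a dominated transition kernel turns $L^p$ errors into uniform ones is used by \citet{MS}. From \citet{BP} we retain the use of the density bound and of the contractivity of the projection.

Section~\ref{s:prelim} contains the assumptions and the two lemmas. Section~\ref{s:rlmc} describes the schemes and states the theorems, which are proved together in Section~\ref{s:proofs}. Section~\ref{s:gamma} is not needed for that proof; it settles an ambiguity about one constant in the original statement for performance iteration. Section~\ref{s:conclusions} concludes.

\section{Assumptions and preliminary results}\label{s:prelim}

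\subsection{Assumptions}

Fix a probability measure $\mu$ on $\D$, the training distribution. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_\mu=L^2(\D,\mu)$, and $\|\cdot\|_\infty$ for the supremum norm.

\begin{assumption}\label{a:density}
Given $X_n=x$ and $u_n=u$, the state $X_{n+1}$ has a $\mu$-density $r_n^{x,u}$, and $r_n^{x,u}\le\R^2$ for all $n,x,u$.
\end{assumption}

\begin{assumption}\label{a:bounded}
Both $f$ and $g$ are bounded and measurable.
\end{assumption}

These assumptions are in force throughout. Any two of the densities, $r$ and $r'$, satisfy $1\le\int r^2\,d\mu\le\R^2\int r\,d\mu=\R^2$ and $\langle r,r'\rangle\ge0$. Hence
\begin{equation}\label{eq:r}
\R\ge1,\qquad \|r\|\le\R,\qquad \|r-r'\|\le\sqrt2\,\R.
\end{equation}
In particular, $Q_nh(x,u)=f(n,x,u)+\langle r_n^{x,u},h\rangle$ is defined at every $(x,u)$ for every $h\in L^2_\mu$.

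\begin{remark}
Like \citet{BP}, we take the schemes to be well defined: their outputs are jointly measurable in the state and the training data, and the maximiser $\hat u_n$ below exists wherever it is used. Their third assumption, on semicontinuity, serves only to provide maximisers and enters none of the estimates.
\end{remark}

\subsection{Random projection}

Let $\bphi=(\phi_1,\dots,\phi_K)^T$ be linearly independent in $L^2_\mu$, with Gram matrix $\A=\int\bphi\bphi^T d\mu$, and let $\Pi_K$ be the orthogonal projection onto their span. The \emph{fit} to data $(\tilde X^m,Y^m)_{m=1}^M$ is the function
\begin{equation}\label{eq:fit}
q=\hat{\boldsymbol\alpha}^T\bphi,\qquad
\hat{\boldsymbol\alpha}=\A^{-1}\frac1M\sum_{m=1}^MY^m\bphi(\tilde X^m).
\end{equation}

\begin{lemma}[Error of one fit]\label{l:regression}
Let the data be independent copies of $(\tilde X,Y)$, where $\tilde X\sim\mu$, $\E[Y\mid\tilde X]=w(\tilde X)$ and $\E[Y^2\mid\tilde X]\le\sigma^2$. Then for every $v\in L^2_\mu$,
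\[
\E\|q-v\|^2\le\|\Pi_Kv-v\|^2+\frac{K\sigma^2}{M}+\|w-v\|^2.
\]
\end{lemma}

\begin{proof}
The components of $\bpsi=\A^{-1/2}\bphi$ are an orthonormal basis of the span, and $q$ is the average of $M$ independent copies of the random function $Y\bpsi(\tilde X)^T\bpsi(\cdot)$. This function has mean $\Pi_Kw$ and mean squared norm $\E[Y^2|\bpsi(\tilde X)|^2]\le K\sigma^2$. Adding variance and squared bias gives
\[
\E\|q-v\|^2\le\frac{K\sigma^2}{M}+\|\Pi_Kw-v\|^2
=\frac{K\sigma^2}{M}+\|\Pi_Kv-v\|^2+\|\Pi_K(w-v)\|^2,
\]
and $\Pi_K$ is a contraction.
\end{proof}

\subsection{Values and controls from approximate functions}

Any functions $q_1,\dots,q_N\in L^2_\mu$, together with a truncation level $\Gamma$, determine an estimated value $\hat V$, a policy $\hat u$, and the true expected performance $\tilde V$ of that policy. We set $\hat V_N=\tilde V_N=g$ and, for $n<N$,
\begin{equation}\label{eq:outputs}
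\begin{aligned}
\hat V_n(x)&=\Big(\sup_{u\in\D^U}Q_nq_{n+1}(x,u)\Big)\wedge\Gamma\vee(-\Gamma),\\
\hat u_n(x)&\in\argmax_{u\in\D^U}Q_nq_{n+1}(x,u),\\
\tilde V_n(x)&=Q_n\tilde V_{n+1}(x,\hat u_n(x)).
\end{aligned}
\end{equation}
The objects with index $n$ depend only on $q_{n+1},\dots,q_N$.

\begin{lemma}[Deterministic comparison]\label{l:control}
Put $\delta_n=\|q_n-V_n\|$ and $\delta_{N+1}=0$. For $n=0,\dots,N$:
\begin{enumerate}
\item[(a)] $\|\hat V_n-V_n\|_\infty\le\R\,\delta_{n+1}$, provided that $|V_n|\le\Gamma$;
\item[(b)] $\|\tilde V_n-V_n\|_\infty\le\sqrt2\,\R\sum_{s>n}\delta_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are trivial for $n=N$. For $n<N$,
\[
Q_nq_{n+1}(x,u)-Q_nV_{n+1}(x,u)=\langle r_n^{x,u},q_{n+1}-V_{n+1}\rangle.
\]
By \eqref{eq:r} this is at most $\R\,\delta_{n+1}$ in modulus. Taking suprema over $u$ and truncating preserve the bound, which proves (a). Since $\hat u=\hat u_n(x)$ maximises $Q_nq_{n+1}(x,\cdot)$, the same identity gives, for every $u$,
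\[
Q_nV_{n+1}(x,u)-Q_nV_{n+1}(x,\hat u)\le\langle r_n^{x,\hat u}-r_n^{x,u},q_{n+1}-V_{n+1}\rangle\le\sqrt2\,\R\,\delta_{n+1}.
\]
Thus
\begin{equation}\label{eq:loss}
0\le\Delta_n(x):=V_n(x)-Q_nV_{n+1}(x,\hat u)\le\sqrt2\,\R\,\delta_{n+1}.
\end{equation}
Finally, $V_n(x)-\tilde V_n(x)=\Delta_n(x)+\langle r_n^{x,\hat u},V_{n+1}-\tilde V_{n+1}\rangle$. The last term is an average of $V_{n+1}-\tilde V_{n+1}$, so (b) follows by backward induction.
\end{proof}

\section{Regress-Later Monte Carlo}\label{s:rlmc}

Both schemes run through $n=N,\dots,1$. At step $n$ they draw fresh independent points $\tilde X_n^1,\dots,\tilde X_n^M$ from $\mu$, attach a response $Y_n^m$ to each, and take $q_n$ to be the fit \eqref{eq:fit}. The outputs are given by \eqref{eq:outputs}.

We measure the size of a random function $h$ by $\|h\|_*=(\E\|h\|_\infty^2)^{1/2}$, where the expectation is over the training data.\footnote{If the supremum is not measurable, use the outer expectation. Lemma~\ref{l:control} supplies a measurable majorant in every case that occurs.} The bounds are expressed through
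\[
\epsilon_K=\max_{1\le n\le N}\|\Pi_KV_n-V_n\|,\qquad
\zeta=\Big(\epsilon_K^2+\frac{K\Gamma^2}{M}\Big)^{1/2},\qquad
G_\ell(a)=\sum_{j=0}^{\ell-1}a^j.
\]

\subsection{Value iteration}

Here $Y_n^m=\hat V_n(\tilde X_n^m)$, and $\Gamma$ is any constant such that $|V_n|\le\Gamma$ for all $n$. (The case $n=0$ of this condition is used only for the bound on $\hat V_0$.)

\begin{theorem}\label{th:value}
In value iteration, for $n=0,\dots,N$,
\[
\|\hat V_n-V_n\|_*\le\R\,G_{N-n}(\R)\,\zeta.
\]
\end{theorem}

\subsection{Forward evaluation}

The next result bounds what is lost by following the policy $\hat u$ that value iteration produces.

\begin{theorem}\label{th:forward}
In value iteration, for $n=0,\dots,N$,
\[
\|\tilde V_n-V_n\|_*\le\sqrt2\,\R\sum_{j=1}^{N-n}G_j(\R)\,\zeta.
\]
\end{theorem}

\subsection{Performance iteration}

Now $Y_n^m$ is the performance $J_n$ of a trajectory of \eqref{eq:dynamics} started at $X_n=\tilde X_n^m$, controlled by $\hat u_n,\dots,\hat u_{N-1}$ and driven by fresh independent noise. Nothing is truncated, and $\Gamma$ is any bound on $|J_1|,\dots,|J_N|$, for instance $\bar\Gamma=(N-1)\|f\|_\infty+\|g\|_\infty$. This is the role that $\Gamma$ has in the original proof; see Section~\ref{s:gamma}.

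\begin{theorem}\label{th:performance}
In performance iteration, for $n=0,\dots,N$,
\[
\|\tilde V_n-V_n\|_*\le\sqrt2\,\R\,G_{N-n}(1+\sqrt2\,\R)\,\zeta.
\]
\end{theorem}

\subsection{Comparison with the original bounds}

The norms in the theorems of \citet{BP} integrate over the training data and over an independent state with law $\mu$. Each of them therefore equals $\|h\|_e=(\E\|h\|^2)^{1/2}$.

\begin{corollary}[Theorems 1--3 of Balata and Palczewski]\label{c:original}
Let $0\le n\le N$, $\ell=N-n$ and
\[
Z=\epsilon_K+\sqrt{K/M}\;\Gamma\,\|\A^{-1/2}\|_2\max_k\|\phi_k\|.
\]
Value iteration satisfies
\[
\|\hat V_n-V_n\|_e\le\R\,\frac{\R^\ell-1}{\R-1}\,Z,\qquad
\|\tilde V_n-V_n\|_e\le2\R\,\frac{\ell\R^{\ell+1}-(\ell+1)\R^\ell+1}{(\R-1)^2}\,Z,
\]
with the fractions read as limits when $\R=1$. Performance iteration satisfies
\begin{equation}\label{eq:original}
\|\tilde V_n-V_n\|_e\le2\R\,\frac{(3\R)^\ell-1}{3\R-1}\,Z.
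\end{equation}
\end{corollary}

\begin{proof}
Clearly $\|h\|_e\le\|h\|_*$. The least eigenvalue of $\A$ is at most its diagonal entry $\|\phi_1\|^2$, so $\zeta\le Z$. The three fractions equal $G_\ell(\R)$, $\sum_{j=1}^\ell j\R^{j-1}$ and $G_\ell(3\R)$. Since $\R\ge1$, we have $G_j(\R)\le j\R^{j-1}$ and $1+\sqrt2\,\R\le3\R$.
\end{proof}

\begin{remark}
For $\R>1$ we have $G_j(\R)\le\R^{j-\ell}G_\ell(\R)$ whenever $j\le\ell$. The bound of Theorem~\ref{th:forward} is thus at most $\sqrt2\,\R/(\R-1)$ times that of Theorem~\ref{th:value}, for any horizon. The corresponding ratio in Corollary~\ref{c:original} grows like $2\ell$.
\end{remark}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Theorems \ref{th:value}, \ref{th:forward} and \ref{th:performance}]
Put $e_n=(\E\,\delta_n^2)^{1/2}$ and $S_n=\sum_{s>n}e_s$, so that $e_{N+1}=S_N=0$. Lemma~\ref{l:control} and Minkowski's inequality give
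\begin{equation}\label{eq:readout}
\|\hat V_n-V_n\|_*\le\R\,e_{n+1},\qquad \|\tilde V_n-V_n\|_*\le\sqrt2\,\R\,S_n,
\end{equation}
the first for value iteration and the second for both schemes.

Let $W_n=\hat V_n$ in value iteration and $W_n=\tilde V_n$ in performance iteration. Fix $1\le n\le N$ and condition on the data of steps $n+1,\dots,N$. Then $W_n$ is a fixed function and the pairs $(\tilde X_n^m,Y_n^m)$ are i.i.d., with $|Y_n^m|\le\Gamma$ and $\E[Y_n^m\mid\tilde X_n^m]=W_n(\tilde X_n^m)$. By Lemma~\ref{l:regression} with $v=V_n$, the conditional mean of $\delta_n^2$ is at most $\zeta^2+\|W_n-V_n\|^2$. Taking expectations and square roots,
\begin{equation}\label{eq:key}
e_n\le\zeta+\|W_n-V_n\|_*.
\end{equation}

In value iteration, \eqref{eq:readout} and \eqref{eq:key} give $e_n\le\zeta+\R\,e_{n+1}$, so $e_{n+1}\le G_{N-n}(\R)\,\zeta$. Substituting this in \eqref{eq:readout} proves Theorems~\ref{th:value} and~\ref{th:forward}.

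In performance iteration they give $S_{n-1}=e_n+S_n\le\zeta+(1+\sqrt2\,\R)S_n$, so $S_n\le G_{N-n}(1+\sqrt2\,\R)\,\zeta$. Substituting this in \eqref{eq:readout} proves Theorem~\ref{th:performance}.
\end{proof}

\section{The constant in performance iteration}\label{s:gamma}

\citet{BP} introduce $\Gamma$ as a bound on the value function. Their proof of \eqref{eq:original}, however, uses it as a bound on the pathwise performance, and writes $\bar\Gamma$ in its last step. Corollary~\ref{c:original} proves \eqref{eq:original} in that sense for all $K$ and $M$. We now show that a bound on the value function alone suffices when there are at least as many training points as basis functions, but not in general.

\begin{proposition}\label{p:gamma}
Consider performance iteration, and suppose only that $|V_n|\le\Gamma$ for $n=1,\dots,N$.
\begin{enumerate}
\item[(a)] If $K\le M$, then $\|\tilde V_n-V_n\|_*\le2\R\,G_{N-n}(1+2\R)\,\zeta$ for $n=0,\dots,N$. In particular \eqref{eq:original} holds.
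\item[(b)] If $K/M$ is unrestricted, then \eqref{eq:original} can fail.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $n\ge1$, condition on steps $n+1,\dots,N$, and put $j=N-n+1$ and $B=\sqrt2\,\R\sum_{s>n}\delta_s$. Along a trajectory controlled by $\hat u$, the definition of $\Delta_s$ in \eqref{eq:loss} gives
\[
J_n+\sum_{s=n}^{N-1}\Delta_s(X_s)=V_n(X_n)+\sum_{s=n}^{N-1}\Big(V_{s+1}(X_{s+1})-\E[V_{s+1}(X_{s+1})\mid X_s]\Big).
\]
The sum on the left lies in $[0,B]$. The sum on the right consists of martingale differences. Given $X_n$, the $j$ terms on the right are therefore orthogonal, and each has second moment at most $\Gamma^2$. So Lemma~\ref{l:regression} applies with $\sigma=\sqrt j\,\Gamma+B$. Using Lemma~\ref{l:control}(b) and $K\le M$, we find that the conditional mean of $\delta_n^2$ is at most
\[
\epsilon_K^2+\frac KM(\sqrt j\,\Gamma+B)^2+B^2\le j\zeta^2+2\sqrt j\,\zeta B+2B^2\le(\sqrt j\,\zeta+\sqrt2\,B)^2.
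\]
Hence $e_n\le\sqrt{N-n+1}\,\zeta+2\R\,S_n$. With $a=1+2\R\ge3$ and $\ell=N-n\ge1$, iteration gives
\[
S_n\le\zeta\sum_{j=1}^\ell\sqrt j\,a^{\ell-j}\le\sqrt2\,G_\ell(a)\,\zeta.
\]
The last step uses $\sqrt j\le\sqrt2+(j-2)/(2\sqrt2)$ and
\[
\sum_{j=1}^\ell(j-2)a^{1-j}\le-1+\sum_{j\ge3}(j-2)3^{1-j}=-\tfrac34<0.
\]
The second inequality in \eqref{eq:readout} completes the proof of (a).

(b) Take $N=2$, $M=1$, $\D=\{-1,1\}^d$ with $\mu$ uniform, and the orthonormal basis $1,y_1,\dots,y_d$. Let $\D^U=\D\cup\{0\}$ and $r_n^{x,u}(y)=1+\sgn(u\cdot y)$, with $\sgn0=0$, so that we may take $\R=\sqrt2$. By symmetry the next state has mean $(b/d)u$, where
\[
b=\int|y_1+\dots+y_d|\,\mu(dy)\sim\sqrt{2d/\pi}\qquad(d\to\infty).
\]
Set $g=1$ and $f(n,x,0)=0$. For $u\ne0$ set $f(1,x,u)=-b/2$ and $f(0,x,u)=-b^2/4$. Then $V_n\equiv1$ and $\epsilon_K=0$. With $\Gamma=2$, the right side of \eqref{eq:original} is $O(\sqrt d)$.

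The first fit is $q_2(y)=1+\tilde X_2^1\cdot y$. The function $Q_1q_2(x,\cdot)$ equals $1$ at $0$ and $1+b/2$ at $\tilde X_2^1$, so $\hat u_1(x)\ne0$ for all $x$. Thus $Y_1^1=1-b/2$ and $q_1(y)=(1-b/2)(1+\tilde X_1^1\cdot y)$. It follows that
\[
Q_0q_1(x,-\tilde X_1^1)-Q_0q_1(x,0)=b^2/4-b,
\]
which is positive once $b>4$. Then $\hat u_0(x)\ne0$ as well, and $V_0-\tilde V_0\equiv b^2/4+b/2\sim d/(2\pi)$. This violates \eqref{eq:original} for large $d$.
\end{proof}

\section{Conclusions}\label{s:conclusions}

The three convergence theorems for Regress-Later Monte Carlo follow from one estimate for a single fit and one deterministic comparison. The two schemes differ only in which half of \eqref{eq:readout} is fed back into \eqref{eq:key}. The proof uses the bound on the transition densities only through their $L^2_\mu$ norms. It also shows that the statistical error depends on the basis only through its span, so a badly conditioned Gram matrix matters only for rounding.

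\begin{thebibliography}{99}

\bibitem[Balata and Palczewski(2017)]{BP}
A.~Balata and J.~Palczewski.
Regress-Later Monte Carlo for optimal control of Markov processes.
arXiv:1712.09705, 2017.

\bibitem[Bayer et~al.(2018)]{BRS}
C.~Bayer, M.~Redmann and J.~Schoenmakers.
Dynamic programming for optimal stopping via pseudo-regression.
arXiv:1808.04725, 2018.

\bibitem[Belomestny and Schoenmakers(2022)]{BS}
D.~Belomestny and J.~Schoenmakers.
Primal-dual regression approach for Markov decision processes with general state and action space.
arXiv:2210.00258, 2022.

\bibitem[Glasserman and Yu(2004)]{GY}
P.~Glasserman and B.~Yu.
Simulation for American options: regression now or regression later?
In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2002}, pages 213--226. Springer, 2004.

\bibitem[Hur\'e et~al.(2018)]{HPBL}
C.~Hur\'e, H.~Pham, A.~Bachouch and N.~Langren\'e.
Deep neural networks algorithms for stochastic control problems on finite horizon, part I: convergence analysis.
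arXiv:1812.04300, 2018.

\bibitem[Kakade and Langford(2002)]{KL}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{Proceedings of the 19th International Conference on Machine Learning}, pages 267--274, 2002.

\bibitem[Longstaff and Schwartz(2001)]{LS}
F.~A. Longstaff and E.~S. Schwartz.
Valuing American options by simulation: a simple least-squares approach.
\emph{Review of Financial Studies}, 14(1):113--147, 2001.

\bibitem[Munos and Szepesv\'ari(2008)]{MS}
R.~Munos and C.~Szepesv\'ari.
Finite-time bounds for fitted value iteration.
\emph{Journal of Machine Learning Research}, 9:815--857, 2008.

\bibitem[Singh and Yee(1994)]{SY}
S.~P. Singh and R.~C. Yee.
An upper bound on the loss from approximate optimal-value functions.
\emph{Machine Learning}, 16(3):227--233, 1994.

\bibitem[Tsitsiklis and Van~Roy(2001)]{TVR}
J.~N. Tsitsiklis and B.~Van~Roy.
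Regression methods for pricing complex American-style options.
\emph{IEEE Transactions on Neural Networks}, 12(4):694--703, 2001.

\end{thebibliography}

\end{document}
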